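# CHAIN RULES FOR INFINITE COMPOSITIONS OF MULTIVALUED MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite chains $x_k\in F_k(x_{k-1})$ of mappings with closed graphs between arbitrary Banach spaces. The rate of openness of a chain differs by at most $2/n$ from that of its segments of length $n$. Metric regularity in one space $\ell_p$ is equivalent to regularity in all of them, and to exponential decay of sensitivity. For chains formed from finitely many mappings, along a compact shift invariant set of orbits, regularity is equivalent in finite dimensions to the absence of nonzero bounded orbits of the coderivatives. In Banach spaces this condition is sufficient under a compactness assumption. From regularity, closedness and inner semicompactness we derive a chain rule for infinite compositions, with exponentially decaying multipliers.

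*2020 Mathematics Subject Classification.* 49J52, 49J53, 37C50.

## 1. Introduction

In [8] A. Jourani and L. Thibault carried the coderivative chain rule of Mordukhovich [12] over to arbitrary Banach spaces (see [13] for Asplund spaces). Their rule for $F\circ G$ rests on a metric inequality between the two graphs. This inequality follows from a compactness property of one graph together with the qualification condition

$$[\,y^*\in D^*F(y_0,z_0)(0)\ \text{ and }\ 0\in D^*G(x_0,y_0)(y^*)\,]\implies y^*=0. \tag{1.1}$$

In control problems, mappings are composed a large or infinite number of times. Induction covers any finite number, but its constants deteriorate at each step. Treating a whole orbit as one variable does not help either: an infinite product of graphs is in general not compactly epi-Lipschitzian, and $\ell_\infty$ is not an Asplund space.

Our purpose is to find what replaces (1.1) for an infinite chain $x_k\in F_k(x_{k-1})$, $k\in\mathbb Z$, and to prove the corresponding chain rule.

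Section 3 needs only closedness of the graphs. If $\sigma$ is the rate of openness of the chain in the supremum norm and $\sigma_n$ the uniform rate of its segments of length $n$, then

$$\sigma_n-\frac2n\le\sigma\le\sigma_n .$$

Regularity in $\ell_p$ does not depend on $p\in[1,\infty]$. When it holds, a perturbation can be absorbed by a correction that decays at any geometric rate $\lambda>1/(1+\sigma)$. Both $2/n$ and $1/(1+\sigma)$ are optimal.

In Section 4 the chain is formed from finitely many mappings and is considered along a compact shift invariant set of orbits. The substitute for (1.1) is that

$$x^*_{k-1}\in D^*F_k(x_{k-1},x_k)(x_k^*),\qquad k\in\mathbb Z, \tag{1.2}$$

has no nonzero bounded solution. Condition (1.1) only excludes solutions with a single nonzero term. In finite dimensions the new condition is necessary and sufficient for regularity, and the growth of the solutions of (1.2) determines the best rate of decay. In Banach spaces it is sufficient under a compactness assumption on the individual mappings. Section 5 contains the chain rule.

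Special cases are known in other fields. For a diffeomorphism of a compact manifold, our condition is Mañé's characterization [10] of Axiom A with strong transversality, which Pilyugin and Tikhomirov [16] proved equivalent to Lipschitz shadowing. For multivalued mappings, sufficient conditions for shadowing are given in [15], and the topological theory is studied in [20]. For linear band operators, independence of $p$ and localization to finite segments are found in [1], [9] and [3], and a related sublinear growth test in [19]. A nonlinear Wiener lemma for smooth monotone mappings is proved in [18]. Exponential decay of sensitivity is obtained in [14] and [17] for smooth programs under second order conditions. To our knowledge the results below are new for multivalued mappings, even in finite dimensions.

The linear arguments multiply a correction by a slowly varying cutoff, which destroys a nonconvex inclusion. We keep their idea of averaging over windows, but replace the cutoff by many small corrections, each cut off sharply at a different place, in the spirit of chattering controls. This requires no convexity, smoothness or duality. The dual arguments of Sections 4 and 5 use Ekeland's principle and exact penalization, as in [5] and [8].

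## 2. Preliminaries

All spaces are real Banach spaces, and finite products carry the sum norm unless another is indicated. We write $GrF$ for the graph of $F$, $d(\cdot,S)$ for the distance to $S$, and $\partial_A$ for Ioffe's approximate subdifferential. The elements of $\mathbb R_+\partial_Ad(s,S)$ are the *approximate normals* to $S$ at $s\in S$, and

$$D^*F(x,y)(y^*)=\{x^*:(x^*,-y^*)\in\mathbb R_+\partial_Ad((x,y),GrF)\}.$$

A *Fréchet normal* to $S$ at $s$ is a functional $s^*$ with $\langle s^*,s'-s\rangle\le o(\|s'-s\|)$ for $s'\in S$. In finite dimensions, the approximate normals to a closed set are the limits of Fréchet normals at nearby points.

We use the following properties of $\partial_A$ for Lipschitz functions [5], [6]. It contains $0$ at a local minimum, satisfies $\partial_A(f+g)\subset\partial_Af+\partial_Ag$, and is the usual subdifferential for convex functions. Its elements are bounded by the Lipschitz constant and vanish on variables on which the function does not depend. Its graph is closed under norm $\times$ weak$^*$ limits of nets.

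The next lemma is Ioffe's representation of $\partial_Ad$ ([5]; see [8, Lemma 2.1]), restricted to one subspace.

**Lemma 2.1.** *Let $P$ be closed, $z\in P$ and $z^*\in\partial_Ad(z,P)$. For every finite dimensional subspace $L$ and every $\varepsilon>0$ there is $z'\in P$ with $\|z'-z\|<\varepsilon$ such that*

$$d(z'+h,P)\ge\langle z^*,h\rangle-\varepsilon\|h\|\quad\text{for all small }h\in L.$$

**Lemma 2.2.** *Let $S_k\subset E_k$ be finitely many closed sets. Let $g$ be a convex function on $\prod E_k$ which is $b_k$-Lipschitz in the $k$th variable. If $s$ is a local minimizer of $g$ on $\prod S_k$, then there is $(g_k^*)\in\partial g(s)$ with $-g_k^*\in b_k\partial_Ad(s_k,S_k)$ for all $k$.*

*Proof.* The function $g+\sum b_kd(\cdot,S_k)$ has an unconstrained local minimum at $s$. Apply the sum rule. $\square$

A *chain* is a sequence of mappings $F_k:X_{k-1}\rightrightarrows X_k$, $k\in\mathbb Z$, **with closed graphs**. A *path* is a pair of sequences $(x,u)$ such that

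$$x_k\in F_k(x_{k-1})+u_k\qquad\text{for all }k.$$

We call $u$ its *defect*, and we call $x$ an *orbit* if $u=0$. A path amounts to an arbitrary choice of *links* $s_k=(x_{k-1},y_k)\in GrF_k$, with $u_k=x_k-y_k$. A coordinatewise limit of paths is a path. Finite and one-sided chains are included by taking the remaining mappings to be *trivial*, that is, $F_k\equiv X_k$.

A *window* of length $n$ is a set $W=\{m+1,\dots,m+n\}$. Its *ends* are $m$ and $m+n$. A path on $W$ consists of points $x_m,\dots,x_{m+n}$ and defects $u_k$, $k\in W$, satisfying the inclusions for $k\in W$.

A path $(x',u')$ on $W$ can be *inserted* into a path $(x,u)$ on $\mathbb Z$ as follows. Replace $x_k$ by $x'_k$ for $m\le k<m+n$, and $u_k$ by $u'_k$ for $k\in W$. Then

$$\text{add }\ x'_m-x_m\ \text{ to the defect at } m,\qquad\text{add }\ x_{m+n}-x'_{m+n}\ \text{ to the defect at } m+n. \tag{2.1}$$

The result is again a path.

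Let $W$ be a window or $\mathbb Z$. We say that $W$ is *$(c,r)$-regular in $\ell_p$* at a path $(\bar x,\bar u)$ if, whenever $(x,u)$ is a path on $W$ and $v=(v_k)_{k\in W}$ satisfy

$$\|x-\bar x\|_p\le r,\qquad\|u-\bar u\|_p\le r,\qquad\|v\|_p\le r,$$

there is a path $(x',u+v)$ on $W$ with $c\|x'-x\|_p\le\|v\|_p$. This is openness at a linear rate, equivalently metric regularity, of the mapping $x\mapsto\prod_k(x_k-F_k(x_{k-1}))$. When $p$ is not mentioned, $p=\infty$.

Fix a set $\Omega$ of reference paths, which may belong to different chains. We say that *regularity in $\ell_p$ holds along $\Omega$* if, for some $c,r>0$, $\mathbb Z$ is $(c,r)$-regular in $\ell_p$ at every element of $\Omega$. Let $\sigma$ be the supremum of such $c$ for $p=\infty$, with $\sup\emptyset=0$. Define $\sigma_n$ in the same way, with $\mathbb Z$ replaced by all windows of length $n$ and with one $r$ for all of them.

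For $0<\lambda<1$ we also consider the following decay property.

$(D_\lambda)$ *There are $C,r>0$ such that, for every path $(x,u)$ within $r$ of an element of $\Omega$ in the supremum norm and every $v$ with $\|v\|_\infty\le r$, there is a path $(x',u+v)$ with*

$$\|x'_k-x_k\|\le C\sum_l\lambda^{|k-l|}\|v_l\|\qquad\text{for all }k. \tag{2.2}$$

**Lemma 2.3.** *If $\mathbb Z$ is $(c,r)$-regular in $\ell_p$ at $(\bar x,\bar u)$, then every window is $(c,r/3)$-regular in $\ell_p$ there.*

*Proof.* Insert the given path $(x,u)$ on $W$ into $(\bar x,\bar u)$. By (2.1) the result is within $r$ of $(\bar x,\bar u)$. Apply regularity with $v$ extended by zero, restrict to $W$, and add $x_{m+n}-\bar x_{m+n}$ to the last point. This gives a path on $W$ with defect $u+v$ and the same displacements. $\square$

## 3. Regularity of infinite chains

In this section the spaces, the chains and the set $\Omega$ are arbitrary.

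**Theorem 3.1.** *For every $n\ge1$,*

$$\sigma_n-\frac2n\le\sigma\le\sigma_n .$$

**Theorem 3.2.** *The following assertions are equivalent:*

(a) *regularity in $\ell_p$ holds along $\Omega$ for some $p\in[1,\infty]$;*

(b) *regularity in $\ell_p$ holds along $\Omega$ for every $p\in[1,\infty]$;*

(c) *$\sigma_n>2/n$ for some $n$;*

(d) *$(D_\lambda)$ holds for some $\lambda<1$.*

*In that case $(D_\lambda)$ holds whenever $1/(1+\sigma)<\lambda<1$.*

Both theorems will be obtained from the next lemma, in which the correction is shared among many windows.

**Lemma 3.3.** *Let $(W_j)$ be a countable family of windows, each $(c,r)$-regular at a path $(x,u)$, and let $t_j\ge0$. Put*

$$\rho_k=\sum_{j:\ k\in W_j}t_j,\qquad\beta_k=\sum_{j:\ k\text{ is an end of }W_j}t_j .$$

*Suppose that, for some $\theta\in(0,1)$ and all $k$,*

$$\beta_k\le\theta c\rho_k,\qquad(2+c^{-1})\rho_k\le(1-\theta)r .$$

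*Then for every $v$ with $\|v_k\|\le\rho_k$ for all $k$, there is a path $(x',u+v)$ with*

$$\|x'_k-x_k\|\le\frac{\rho_{k+1}}{c(1-\theta)}\qquad\text{for all }k.$$

*Proof.* Discard the windows with $t_j=0$ and treat the others one after another. At step $j$, apply the regularity of $W_j$ to the current path and the perturbation

$$v^j_k=t_jv_k/\rho_k,\qquad k\in W_j,$$

whose norm is at most $t_j\le r$. Insert the resulting path on $W_j$ into the current path. We check below that the current path is always within $r$ of $(x,u)$.

This step moves only the points $x_k$ with $k+1\in W_j$, each by at most $t_j/c$. By (2.1), it changes the defect by $v^j$ plus two errors. These errors lie at the ends of $W_j$, and each has norm at most $t_j/c$.

At each index the changes are absolutely summable over $j$, and $\sum_jv^j=v$. Hence the paths converge coordinatewise to a path $(x^1,u+v+e)$ with

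$$\|x_k^1-x_k\|\le\rho_{k+1}/c,\qquad\|e_k\|\le\beta_k/c\le\theta\rho_k .$$

Repeat the whole procedure from this path, with $-e$ in place of $v$ and $\theta t_j$ in place of $t_j$, and continue in this way. In round $i=0,1,\dots$, the point $x_k$ moves by at most $\theta^i\rho_{k+1}/c$, and the defect at $k$ varies by at most $2\theta^i\rho_k$. By the second hypothesis, all the paths encountered are within $r$ of $(x,u)$, so every step is justified.

The remaining error after round $i$ is at most $\theta^{i+1}\rho_k$. The coordinatewise limit is therefore the required path. $\square$

*Proof of Theorem 3.1.* Lemma 2.3 gives $\sigma\le\sigma_n$.

Let $2/n<c<\sigma_n$, and let $r$ be a corresponding radius. If $(x,u)$ is within $r/2$ of an element of $\Omega$, all windows of length $n$ are $(c,r/2)$-regular at $(x,u)$. Apply Lemma 3.3 to all these windows, with $t_j=\|v\|_\infty/n$.

Every index belongs to $n$ of the windows and is an end of two. So $\rho_k=\|v\|_\infty$ and $\beta_k=2\|v\|_\infty/n$, and we may take $\theta=2/(cn)$. For $\|v\|_\infty$ below a bound depending only on $c,r,n$, we obtain a path $(x',u+v)$ with

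$$(c-2/n)\|x'-x\|_\infty\le\|v\|_\infty .$$

Thus $\sigma\ge c-2/n$. $\square$

*Proof of Theorem 3.2.* The implication (d) $\Rightarrow$ (b) is Young's inequality for convolutions, and (b) $\Rightarrow$ (a) is obvious.

(c) $\Rightarrow$ (d). By Theorem 3.1, $\sigma>0$. Let $1/(1+\sigma)<\lambda<1$, and choose $c<\sigma$ such that $\theta:=(1-\lambda)/(c\lambda)$ lies in $(0,1)$. By Lemma 2.3 there is $r>0$ such that all windows are $(c,r)$-regular at all paths within $r$ of $\Omega$. Apply Lemma 3.3 with

$$W_{l,j}=\{l-j,\dots,l+j\},\qquad t_{l,j}=(1-\lambda)\lambda^j\|v_l\|\qquad(l\in\mathbb Z,\ j\ge0).$$

Then $\rho_k=\sum_l\lambda^{|k-l|}\|v_l\|\ge\|v_k\|$.

For given $l$, the index $k$ is an end of exactly one $W_{l,j}$, and $j\ge|k-l|-1$ for that window. Hence $\beta_k\le(1-\lambda)\lambda^{-1}\rho_k=\theta c\rho_k$. The remaining hypothesis of the lemma holds when $\|v\|_\infty$ is small. Since $\rho_{k+1}\le\rho_k/\lambda$, we get (2.2). This also proves the last assertion of the theorem.

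(a) $\Rightarrow$ (c). Let $(c,r)$ be constants of regularity in $\ell_p$. If $p>1$, Lemma 2.3 and the comparison of norms on a window give $\sigma_n\ge cn^{-1/p}$, which exceeds $2/n$ for large $n$.

Suppose $p=1$, and fix an integer $N\ge2/c$. Let $v$ be supported in $[a,b]$, and let $(x',u+v)$ be the path that regularity provides from $(x,u)$. Since $\|x'-x\|_1\le\|v\|_1/c$, some $j\in\{1,\dots,N\}$ satisfies

$$\|x'_{a-j}-x_{a-j}\|+\|x'_{b+j}-x_{b+j}\|\le\|v\|_1/2 .$$

Insert into $(x,u)$ the part of $(x',u+v)$ with ends $a-j$ and $b+j$. The new defect is $u+v+e$ with $\|e\|_1\le\|v\|_1/2$. Both $e$ and the displacement are supported in $[a-N,b+N]$.

Start with $v$ supported at a single index $l$, and repeat this operation with $-e$ in place of $v$, and so on. Step $i=0,1,\dots$ moves only points within $(i+1)N$ of $l$, and by at most $2^{-i}\|v_l\|/c$ in $\ell_1$. In the limit we get a path $(x'',u+v)$ with

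$$\|x''_k-x_k\|\le4c^{-1}2^{-|k-l|/N}\|v_l\| .$$

For finitely supported $v$, treat its coordinates successively. This gives $\|x''-x\|_\infty\le C\|v\|_\infty$, with $C$ depending only on $c$ and $N$. Throughout, the points vary by at most $2\|v\|_1/c$ and the defects by at most $3\|v\|_1$ in $\ell_1$. So all steps are justified when $\|x-\bar x\|_1$, $\|u-\bar u\|_1$ and $\|v\|_1$ are at most $r/(4+2/c)$.

The argument of Lemma 2.3 now gives $\sigma_n\ge1/C$ for every $n$, and (c) follows. $\square$

The constants cannot be improved. For $F_k(x)=x$ on $\mathbb R$ one has $\sigma_n=2/n$ for every $n$, and $\sigma=0$. For $F_k(x)=(1+a)x$ with $a>0$, the only bounded correction is

$$x'_k-x_k=-\sum_{j\ge1}(1+a)^{-j}v_{k+j}.$$

Thus $\sigma=a$, and $(D_\lambda)$ fails for $\lambda<1/(1+\sigma)$.

For convex graphs, mere solvability is enough.

**Corollary 3.4.** *Let the graphs be convex and let $\bar x$ be an orbit. Suppose that for every $u$ with $\|u\|_\infty$ small enough there is a path $(x,u)$ with $\|x-\bar x\|_\infty<\infty$. Then the assertions of Theorem 3.2 hold along $\bar x$.*

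*Proof.* The mapping $h\mapsto\{u:(\bar x+h,u)\text{ is a path}\}$ between spaces of bounded sequences has closed convex graph, and $0$ is interior to its range. By the Robinson–Ursescu theorem [6] it is metrically regular at $(0,0)$. This is (a) with $p=\infty$. $\square$

## 4. The coderivative criterion

In this section $X_k=X$ for all $k$, and the $F_k$ are taken from a finite family $\mathcal F$. The set $\Omega$ consists of orbits. Regarded as a set of sequences $(F_k,x_k)_{k\in\mathbb Z}$, it is assumed to be compact in the product topology of $(\mathcal F\times X)^{\mathbb Z}$ and invariant under shifts in both directions. A solution of (1.2) is called an *adjoint orbit* along $(F_k,x_k)$.

Let $\gamma\ge0$. We call $F$ *$\gamma$-condensing* at $(x,y)\in GrF$ if the following holds. Whenever $(x_i,y_i)\to(x,y)$ in $GrF$, and $(x_i^*,y_i^*)\in\partial_Ad((x_i,y_i),GrF)$ is a weak$^*$ null net with $\|x_i^*\|\to a$ and $\|y_i^*\|\to b$, one has

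$$a=0\quad\text{or}\quad e^\gamma a<b .$$

This is automatic in finite dimensions. It holds for both $F$ and $F^{-1}$ if $GrF$ is compactly epi-Lipschitzian [2] at $(x,y)$, because such nets are then norm null [6], [7]. It also holds for a $C^1$ mapping whose derivative at $x$ is the sum of a compact operator and an operator of norm less than $e^{-\gamma}$.

**Theorem 4.1.** *Let $\gamma\ge0$, and consider the assertions:*

(a) *$(D_\lambda)$ holds along $\Omega$ for some $\lambda<e^{-\gamma}$;*

(b) *no element of $\Omega$ carries a nonzero adjoint orbit with $\sup_ke^{-\gamma|k|}\|x_k^*\|<\infty$.*

*Then* (b) $\Rightarrow$ (a) *under assumption i), and* (a) $\Rightarrow$ (b) *under assumption ii):*

*i) For each element of $\Omega$ and each $k$, either $F_{k+1}$ is $\gamma$-condensing at $(x_k,x_{k+1})$ or $F_k^{-1}$ is $\gamma$-condensing at $(x_k,x_{k-1})$.*

*ii) For each element of $\Omega$ and each $k$, every approximate normal to $GrF_k$ at $(x_{k-1},x_k)$ is a norm limit of Fréchet normals at points converging to $(x_{k-1},x_k)$.*

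*In particular, if $\dim X<\infty$, then* (a) *and* (b) *are equivalent, and regularity holds along $\Omega$ if and only if every bounded adjoint orbit is zero.*

Assumption ii) also holds in every Banach space for convex graphs and for $C^1$ mappings.

*Proof.* (b) $\Rightarrow$ (a). We claim that some $\varepsilon\in(0,1)$ has the following property. For every path $(x,u)$ within $\varepsilon^2$ of $\Omega$, and every $v$ supported at one index $l$ with $\|v_l\|\le\varepsilon^2$, there is a path $(x',u+v)$ with

$$\sum_kw_k\|x'_k-x_k\|\le\|v_l\|/\varepsilon,\qquad\text{where }w_k=e^{(\gamma+\varepsilon)|k-l|}. \tag{4.1}$$

The claim implies (a). Indeed, given $v$ with $\|v\|_\infty$ small, we treat its coordinates one after another. The displacements sum to at most $\varepsilon^{-1}\sum_le^{-(\gamma+\varepsilon)|k-l|}\|v_l\|$. So a path that starts within $\varepsilon^2/2$ of $\Omega$ stays within $\varepsilon^2$ of it, and the coordinatewise limit satisfies (2.2) with $\lambda=e^{-\gamma-\varepsilon}$.

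Suppose that the claim fails for every $\varepsilon$. Fix $\varepsilon$ and a counterexample, and let $s$ be the sequence of its links. Consider the sequences of links $s'$ at finite distance from $s$ for the metric

$$D(s',s)=\sum_kw_k\big(\|x'_k-x_k\|+\|y'_k-y_k\|\big).$$

They form a complete metric space. On it the function

$$\varphi(s')=\sum_kw_k\|x'_k-y'_k-u_k-v_k\|$$

is $1$-Lipschitz, and $\varphi(s)=\|v_l\|$. By Ekeland's principle there is $\hat s$ with $D(\hat s,s)\le\|v_l\|/\varepsilon\le\varepsilon$ which minimizes $\varphi+\varepsilon D(\cdot,\hat s)$. Since (4.1) has no solution, $\varphi(\hat s)>0$.

Shift the indices so that the term of $\varphi(\hat s)$ with $k=0$ is nonzero, and divide all weights by $w_0$. Now $w_0=1$ and $w_k\le e^{(\gamma+\varepsilon)|k|}$.

Keep the links with $|k|>1/\varepsilon$ fixed. As a function of the remaining links, $\varphi+\varepsilon D(\cdot,\hat s)$ is convex, and it is Lipschitz in the $k$th link with constant

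$$b_k=2e^{(\gamma+1)(|k|+1)}.$$

Apply Lemma 2.2, and let $-\xi_k$ be the resulting subgradient of $w_k\|\cdot\|$ in the $k$th term of $\varphi$. For $|k|\le1/\varepsilon$ we obtain $n_k\in b_k\partial_Ad(\hat s_k,GrF_k)$ with

$$\|n_k-(\xi_{k-1},-\xi_k)\|\le\varepsilon b_k,\qquad\|\xi_k\|\le e^{(\gamma+\varepsilon)|k|},\qquad\|\xi_0\|=1. \tag{4.2}$$

The last equality holds because the norm is evaluated at a nonzero vector.

Let $\varepsilon\to0$. Along a subnet, the shifted reference orbits converge to some $(F_k,\bar x_k)\in\Omega$, each $\xi_k$ converges weak$^*$ to some $x_k^*$, and $\|\xi_{\pm1}\|$ converge. For each $k$, the $k$th mapping is eventually $F_k$, and $\hat s_k\to(\bar x_{k-1},\bar x_k)$. By (4.2) and the closedness of $\partial_A$, $(x_k^*)$ is an adjoint orbit with $\|x_k^*\|\le e^{\gamma|k|}$. By (b) it is zero.

Thus $n_1/b_1$ is weak$^*$ null. The norms of its two components tend to $a=1/b_1$ and to some $b\le e^\gamma a$. So $F_1$ is not $\gamma$-condensing at $(\bar x_0,\bar x_1)$. In the same way, $n_0/b_0$ shows that $F_0^{-1}$ is not $\gamma$-condensing at $(\bar x_0,\bar x_{-1})$. This contradicts i).

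(a) $\Rightarrow$ (b). Let $(x_k^*)$ be an adjoint orbit along $(F_k,\bar x_k)\in\Omega$ with the stated growth. By shift invariance it suffices to prove that $x_0^*=0$.

Fix $N\ge1$, a vector $h$ with $\|h\|\le1$, and a small $\eta>0$. For $|k|\le N$, use ii) to choose a link $s_k$ within $\eta$ of $(\bar x_{k-1},\bar x_k)$ and a Fréchet normal at $s_k$ within $\eta$ of $(x_{k-1}^*,-x_k^*)$. Together with the other links of $\bar x$, these form a path $(x,u)$ within $2\eta$ of $\Omega$.

Apply $(D_\lambda)$ with $v_0=th$, where $t>0$ is small, and $v_k=0$ for $k\ne0$. The displacements $d_k=x'_k-x_k$ satisfy $\|d_k\|\le Ct\lambda^{|k|}$, and the $k$th link moves by $(d_{k-1},d_k-v_k)$. Hence, for $|k|\le N$,

$$\langle x_{k-1}^*,d_{k-1}\rangle-\langle x_k^*,d_k-v_k\rangle\le\eta\big(\|d_{k-1}\|+\|d_k\|+\|v_k\|\big)+o(t).$$

Sum over $|k|\le N$; the left side telescopes. Divide by $t$, let $t\to0$, and then let $\eta\to0$. We obtain

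$$\langle x_0^*,h\rangle\le C\lambda^N\big(\|x^*_{-N-1}\|+\|x_N^*\|\big).$$

The right side tends to zero as $N\to\infty$, because $\lambda e^\gamma<1$. Thus $x_0^*=0$.

In finite dimensions i) and ii) both hold. The last assertion is the case $\gamma=0$ combined with Theorem 3.2. $\square$

Assumption i) cannot simply be omitted. Let $F$ be a diagonal operator on $\ell_2$ with entries $a_j\in(0,1)$ tending to $1$, and consider the zero orbit. Every bounded adjoint orbit is zero. But the constant perturbation $v_k=te_j$ requires a displacement of $t/(1-a_j)$, so $\sigma=0$.

In finite dimensions the coderivatives also give the exact rate of openness.

**Corollary 4.2.** *If $\dim X<\infty$, then $\sigma$ is the infimum of $\sum_k\|z_k^*\|$ over all elements of $\Omega$ and all finitely supported sequences $(x_k^*)$, $(z_k^*)$ such that*

$$x_{k-1}^*+z_{k-1}^*\in D^*F_k(x_{k-1},x_k)(x_k^*)\ \text{ for all }k,\qquad\sum_k\|x_k^*\|=1 .$$

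*Proof.* By compactness and shift invariance, $\sigma_n$ is the infimum over $\Omega$ of the rates of openness on one window $W=\{m+1,\dots,m+n\}$. By Mordukhovich's formula [11], the rate of openness of a mapping with closed graph in finite dimensions is the least norm of a value of its coderivative on the unit sphere.

The paths on $W$ form a set linearly isomorphic to $\prod_{k\in W}GrF_k\times X$, and the normal cone to a product is the product of the normal cones. The formula therefore gives the stated infimum, restricted to $x^*$ supported in $W$ and $z^*$ supported in $[m,m+n]$, with $x^*_{m+n}+z^*_{m+n}=0$. Every admissible pair is of this form for a large enough window. Finally, $\sigma=\inf_n\sigma_n$ by Theorem 3.1. $\square$

The next consequence extends Mañé's condition to all compact relations. It concerns every path with small defect, whether or not the path is known to be near an orbit.

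**Corollary 4.3.** *Let $F:\mathbb R^d\rightrightarrows\mathbb R^d$ have compact graph, and take $F_k=F$ for all $k$. The following assertions are equivalent:*

(a) *no orbit of $F$ carries a nonzero bounded adjoint orbit;*

(b) *there are $C,\delta>0$ such that, for every path $(x,u)$ and every $u'$ with $\|u\|_\infty,\|u'\|_\infty\le\delta$, there is a path $(x',u')$ with $\|x'-x\|_\infty\le C\|u'-u\|_\infty$.*

*In that case $x'$ can be chosen to satisfy an estimate* (2.2) *with $v=u'-u$. In particular, taking $u'=0$, $F$ has the Lipschitz shadowing property.*

*Proof.* Let $\Omega$ be the compact set of all orbits. Assertion (b) gives regularity along $\Omega$, and hence (a) by Theorem 4.1.

Assume (a). By Theorems 4.1 and 3.2 there are $n$, $c>2/n$ and $r>0$ such that all windows of length $n$ are $(c,r)$-regular along $\Omega$.

There is $\delta_0>0$ such that every path with $\|u\|_\infty\le\delta_0$ is, on each such window, within $r/2$ of some orbit. Otherwise we could shift the offending windows to a fixed position and use compactness of $GrF$ to find a limit orbit, a contradiction.

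Let $\Omega'$ be the set of all paths with $\|u\|_\infty\le\delta_0$. The windows of length $n$ are $(c,r/2)$-regular along $\Omega'$. Theorem 3.2 gives $(D_\lambda)$ along $\Omega'$ for some $\lambda<1$, and (b) follows. $\square$

Shadowing alone does not imply (a), as the graph $\{(0,0)\}$ shows. What (a) characterizes is shadowing that persists uniformly under small time dependent translations.

## 5. Chain rules

We return to one chain between arbitrary Banach spaces. For a finite set $J\subset\mathbb Z$, call $x_J=(x_j)_{j\in J}$ the *trace* of $x$, and let $P$ be the set of traces of all orbits. Two cases are of particular interest.

- If $J=\{0,n\}$ and $F_k$ is trivial outside $1\le k\le n$, then $P=Gr(F_n\circ\dots\circ F_1)$.
- If $J=\{0\}$ and $F_k$ is trivial for $k\le0$, then $P$ is the set of points from which an infinite orbit starts. This is the domain of the infinite composition $\cdots\circ F_2\circ F_1$.

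**Theorem 5.1.** *Let $P$ be closed and $z\in P$. Suppose that a set $\Omega$ of orbits satisfies the following assumptions:*

*i) Regularity in some $\ell_p$ holds along $\Omega$. Let $C,\lambda$ be constants for which $(D_\lambda)$ then holds, by Theorem 3.2.*

*ii) For every net $(z^i)$ in $P$ converging to $z$ there are, from some index on, orbits $x^i\in\Omega$ with traces $z^i$ which have a cluster point in the product topology.*

*Let $z^*\in\partial_Ad(z,P)$, and put $z_k^*=0$ for $k\notin J$. Then there are an orbit $x$ with trace $z$ and functionals $x_k^*$ such that, for all $k$,*

$$x_{k-1}^*+z_{k-1}^*\in D^*F_k(x_{k-1},x_k)(x_k^*),\qquad\|x_k^*\|\le4C\sum_{j\in J}\lambda^{|k-j|}.$$

*Proof.* Put $\rho_k=\sum_{j\in J}\lambda^{|k-j|}$. Let $i=(L,\varepsilon,N)$, where $L$ is a finite dimensional subspace of $\prod_{j\in J}X_j$, $0<\varepsilon\le1/2$ and $J\subset[-N,N-1]$. Direct these triples by increasing $L$ and $N$ and decreasing $\varepsilon$. Let $z^i$ be the point given by Lemma 2.1, and choose $x^i$ by ii).

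The function

$$\psi(\zeta)=-\langle z^*,\zeta-z^i\rangle+2\varepsilon\|\zeta-z^i\|+2d(\zeta-z^i,L)$$

is convex and $4$-Lipschitz. It is nonnegative on $P$ near $z^i$. Indeed, let $z^i+h\in P$ with $h$ small, and let $h'$ be a point of $L$ nearest to $h$. Then $\|h'\|\le2\|h\|$, and

$$d(h,L)\ge d(z^i+h',P)\ge\langle z^*,h'\rangle-\varepsilon\|h'\|\ge\langle z^*,h\rangle-d(h,L)-2\varepsilon\|h\| .$$

It follows that $\psi+4d(\cdot,P)\ge0$ near $z^i$.

Now move slightly, within their graphs, the links of $x^i$ with $|k|\le N$. This gives a path $(x,u)$, and $(D_\lambda)$ with $v=-u$ yields

$$d(x_J,P)\le C\sum_k\rho_k\|u_k\| .$$

Therefore the convex function

$$\psi(x_J)+4C\sum_k\rho_k\|x_k-y_k\|$$

of these finitely many links has a local minimum on $\prod_{|k|\le N}GrF_k$ at the links of $x^i$. It is Lipschitz in the $k$th link with constant $b_k=4+4C(\rho_{k-1}+\rho_k)$.

Lemma 2.2 provides $\zeta^*\in-\partial\psi(z^i)$, extended by zero outside $J$, and functionals $\xi_k$ with $\|\xi_k\|\le4C\rho_k$, such that

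$$(\xi_{k-1}+\zeta^*_{k-1},-\xi_k)\in b_k\partial_Ad\big((x^i_{k-1},x^i_k),GrF_k\big),\qquad|k|\le N .$$

We have $\|\zeta^*\|\le4$ and $\|(\zeta^*-z^*)|_L\|\le2\varepsilon$, so $\zeta^*\to z^*$ weak$^*$.

Take a subnet along which $x^i$ converges coordinatewise to some $x$, and each $\xi_k$ converges weak$^*$ to some $x_k^*$. Then $x$ is an orbit with trace $z$. Since $b_k$ does not depend on $i$, the closedness of $\partial_A$ gives the conclusion. $\square$

For a composition of $n$ mappings this is the chain rule of [8], with the additional bound $4C(\lambda^k+\lambda^{n-k})$ on the intermediate multipliers. The length $n$ enters only through $C$ and $\lambda$. For an infinite composition, Theorem 4.1 gives hypotheses that involve only the coderivative of one mapping.

**Corollary 5.2.** *Let $F:\mathbb R^d\rightrightarrows\mathbb R^d$ have compact graph, and let $V$ be the set of initial points of its forward orbits $(x_k)_{k\ge0}$. Suppose that there is no nonzero bounded adjoint orbit along a two-sided orbit, and none with $x_0^*=0$ along a forward orbit.*

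*Then there is $\lambda<1$ with the following property. Every approximate normal to $V$ at a point $z$ is the initial value $x_0^*$ of an adjoint orbit along a forward orbit from $z$, with $\|x_k^*\|=O(\lambda^k)$.*

*Proof.* Complete each forward orbit by trivial mappings for $k\le0$ and by $x_k=0$ for $k<0$. The shifts of these orbits, the two-sided orbits of $F$, and the zero orbit of the trivial chain form a compact shift invariant set.

The only normal to the graph of a trivial mapping is zero. So the hypothesis is assertion (b) of Theorem 4.1 for this set, with $\gamma=0$, and regularity holds along it.

By compactness of $GrF$, the set $V$ is closed and the completed forward orbits satisfy ii) of Theorem 5.1. Apply that theorem with $J=\{0\}$ to a positive multiple $z^*$ of the given normal. The multiplier of index $0$ vanishes, because $F_0$ is trivial. Replacing it by $z^*$ and rescaling gives the required adjoint orbit. $\square$

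The decay of $x_k^*$ is a transversality condition at infinity, and such conditions are known to fail in general [4]. Here it does not follow from the regularity of each finite segment.

For example, let $F(x)=\{x+x^2\}$ on $[-1,1]$, with $F$ empty elsewhere. Then $V=[-1,0]$, and $1$ is normal to $V$ at $0$. The only orbit from $0$ is constant, and each of its finite segments is regular. But its adjoint orbits are constant, so none with $x_0^*=1$ tends to zero. These are exactly the bounded adjoint orbits that Theorem 4.1 excludes.
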